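# Convex SGD: Stability Without Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the parameters computed by projected SGD on a smooth convex loss move, on average, when one of the $n$ training points is replaced and training is never stopped. If the model interpolates, we show that the mean squared displacement in dimension $d$ is $O(d^3/n)$ at every iteration. This holds for gradient descent, and for SGD with step-size $1/\sqrt t$, with no curvature or growth assumption. If the model does not interpolate, then in fixed dimension SGD with this step-size stays stable for order $n^3$ iterations, where earlier bounds gave $n^2$. An example in the plane shows that $n^3$ is the right order.

**Keywords:** Stochastic Gradient Descent, Algorithmic Stability, Interpolation

## 1 Introduction

A learning algorithm is stable if its output depends little on any one training point. Stability is the usual route to generalization bounds for Stochastic Gradient Descent (SGD) (Bousquet and Elisseeff, 2002; Hardt et al., 2016). It also matters in itself, since it says whether retraining after a record is deleted or corrected returns essentially the same model.

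Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$. Let $w_t(S)$ be the iterates of projected SGD on
$$\ell(w;S)=\frac1n\sum_{j=1}^n f(w;z_j),$$
where $f$ is smooth and convex in $w$. Write $S^{(i)}$ for $S$ with $z_i$ replaced by an independent copy $z_i'$. We study the on-average model stability of Lei and Ying (2020),
$$\epsilon_{\rm stab}(t,n)=\frac1n\sum_{i=1}^n E\,\|w_t(S)-w_t(S^{(i)})\|^2 .$$
For gradient descent with step-sizes $\alpha_s$ and bounded gradients, the argument of Hardt et al. (2016) gives
$$\epsilon_{\rm stab}(t,n)=O(\tau_t^2/n^2),\qquad \tau_t=\sum_{s<t}\alpha_s. \tag{1}$$
This says nothing once $\tau_t$ reaches $n$.

Hendrickx and Olshevsky (2024) proved that convex SGD generalizes however long it runs, at the price of a dependence on dimension. They avoided stability, noting that the growth in (1) cannot be removed for a *worst-case* pair of datasets. Their result leads to the following question: *in fixed dimension, is SGD also stable without early stopping, if we change a typical point instead of the worst one?*

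A bound on the loss does not answer this. Without strong convexity, distant parameters can have nearly the same loss, and a long run has time to choose among them on the slightest evidence.

**The role of interpolation.** The answer turns out to depend on whether the individual losses share a minimizer. They do in the motivating example of Hendrickx and Olshevsky, the one-sided quadratic loss $\frac12(1-y\,w^Tx)_+^2$, when the data can be separated with margin. The minimizer is then typically far from unique, and the one selected depends on the entire trajectory.

**Problem Statement.** We want to know when $\sup_t\epsilon_{\rm stab}(t,n)\to0$ as $n\to\infty$, uniformly over smooth convex problems of a given dimension. When this fails, we want the time at which stability is lost.

### 1.1 Literature Review

Lei and Ying (2020) bounded on-average model stability in terms of the training loss along the path. For full-batch gradient descent, Nikolakakis et al. (2022) obtained $O(\tau_t/n^2)$ under interpolation and $O(\tau_t^2/n^2)$ otherwise. Schliserman and Koren (2022) studied a leave-one-out version for arbitrary datasets. They obtained slower growth under $\|\nabla f\|\le cf^{1-\delta}$ with small $\delta$, whereas smoothness alone gives $\delta=1/2$. Zhang et al. (2022) showed that the linear growth of uniform stability is tight.

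The time-uniform stability bounds we know of need extra structure. Examples are strong convexity (Hardt et al., 2016), growth conditions (Charles and Papailiopoulos, 2018; Zhu et al., 2023), and a linear model with conditions on the data (Zhang et al., 2022).

| Work | With interpolation | Without interpolation |
|---|---|---|
| Hardt et al. (2016) | $\tau_t^2/n^2$ | $\tau_t^2/n^2$ |
| Nikolakakis et al. (2022) | $\tau_t/n^2$ | $\tau_t^2/n^2$ |
| This paper, upper bound | $d^3/n$ | $d^3\tau_t/n^{3/2}$ |
| This paper, lower bound | $d/n$ | $\tau_t/n^{3/2}$ |

*Table 1: Behavior of $\epsilon_{\rm stab}$ for gradient descent on smooth convex losses at large $t$, capped at a constant on a bounded domain. The earlier bounds are dimension-free and are better for short runs.*

Our starting intuition is that a convex program in $\mathbb R^d$ has at most $d$ constraints whose removal changes its solution (Calafiore and Campi, 2005). We need a version of this for a whole trajectory, and we borrow several tools to get it:

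- splitting a loss into its tangent at the optimum and a nonnegative remainder (Carmon et al., 2023);
- $\ell_1$ sensitivities (Dasgupta et al., 2009) and online Lewis weights (Braverman et al., 2020; Woodruff and Yasuda, 2023);
- length bounds for self-contracted paths (Manselli and Pucci, 1991; Gupta et al., 2021; Böhm and Daniilidis, 2022).

In our planar example, one coordinate records the sample and steers the other. Burla and Livni (2026) use such a device, also with curvature $n^{-3/2}$, to force overfitting in dimension proportional to $n$.

### 1.2 Our Contribution

*Our main result is that under interpolation, the total squared leave-one-out influence of all the training points on the entire gradient descent trajectory is $O(d^3)$.* This is a deterministic statement, and the bound depends neither on $n$ nor on the running time. Some datasets have total influence of order $d^2$.

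Without interpolation, we determine the worst-case growth of $\epsilon_{\rm stab}$ in every fixed dimension $d\ge2$, throughout the range where (1) is vacuous. It is $\tau_t/n^{3/2}$. In the worst case, stability therefore ends at $\tau_t\approx n^{3/2}$, while generalization continues forever.

Standard stability proofs use only that the unchanged data points do not push two runs apart. We use the fact that they pull the runs together.

## 2 Our Main Result

Here we state the upper bounds and prove the one for gradient descent, apart from one lemma deferred to Section 3. Section 4 treats stochastic gradients, and Section 5 gives the lower bounds.

### 2.1 Problem Settings and Statement

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is compact, convex and contained in $B[0,R]$. For every $z$, the function $f(\cdot;z)$ is convex and $L$-smooth on $\mathbb R^d$. The population loss $F(w)=Ef(w;z)$ is finite, and at a minimizer $w^*$ of $F$ over $\mathcal W$,
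$$E\|\nabla f(w^*;z)-\nabla F(w^*)\|^2\le\sigma_*^2 .$$

By interpolation we mean the case $\sigma_*=0$. Projected SGD (PSGD) starts from a fixed $w_0\in\mathcal W$ and iterates
$$w_{t+1}=P_{\mathcal W}\Big(w_t-\frac{\alpha_t}{|\mathcal B_t|}\sum_{j\in\mathcal B_t}\nabla f(w_t;z_j)\Big),\qquad 0<\alpha_t\le 1/L .$$
The batches $\mathcal B_t$ are independent, uniformly random subsets of $\{1,\dots,n\}$ of a fixed size. As usual, the runs being compared use the same batches. Projected gradient descent (PGD) is the case of batch size $n$.

We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$, and we set
$$\kappa_t=\min\Big\{d^3,\ \ d^2\log\log(16+L\tau_t),\ \ d\sqrt{\log(3+L\tau_t)}\Big\}.$$

**Theorem 2.** *Consider PGD.*

*(a) Let $S$ be any list of $n$ convex $L$-smooth losses whose gradients all vanish at a common point of $\mathcal W$. Let $S^{-i}$ be $S$ with the $i$-th loss replaced by zero. Then*
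$$\sum_{i=1}^n\ \max_{s\le t}\|w_s(S)-w_s(S^{-i})\|^2\lesssim\kappa_tR^2\le d^3R^2 .$$

*(b) Under Assumption 1,*
$$\epsilon_{\rm stab}(t,n)\lesssim\kappa_t\Big(\frac{R^2}{n}+\frac{\sigma_*R\,\tau_t}{n^{3/2}}\Big).$$

By part (a), only $O(d^3/\varepsilon^2)$ points have a deletion that ever moves the iterate by $\varepsilon R$, however large the dataset is. Part (a) also covers unprojected gradient descent, with $R$ the distance from $w_0$ to a common minimizer, because that distance never increases.

**Theorem 3.** *Under Assumption 1, PSGD with any batch size satisfies the following.*

*(a) If $\sigma_*=0$, then for every integer $r\ge0$,*
$$\sup_t\epsilon_{\rm stab}(t,n)\lesssim R^2\Big(\frac{d^3}{n}+\frac{L\tau_r}{n^2}+L\sup_{s\ge r}\alpha_s\Big).$$

*(b) In general,*
$$\epsilon_{\rm stab}(t,n)\lesssim\frac{(\sigma_*R+LR^2\sqrt d)\,\tau_t}{n^{3/2}}+\frac{\sigma_*^2+L^2R^2}{n}\sum_{s<t}\alpha_s^2 .$$

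Taking $r=n$ in (a) shows that every vanishing step-size sequence gives stability without early stopping. For $\alpha_s=1/(L\sqrt{s+1})$, taking $r=n^2$ gives $\sup_t\epsilon_{\rm stab}\lesssim d^3R^2/n$. For the same step-size, with $L,R,\sigma_*$ fixed, the bound in (b) is $O(\sqrt{dt/n^3}+(\log t)/n)$. By convexity, all these bounds pass to running averages of the iterates.

### 2.2 Proof of our main result

Fix $t$ and put $D=2R$. We first introduce notation for a single run of PGD on $S$. Let $g=\nabla\ell(w^*;S)$ and $\xi=g-\nabla F(w^*)$. In part (a), $w^*$ is the common stationary point and $g=\xi=0$. Define
$$h_j(w)=f(w;z_j)-f(w^*;z_j)-\langle\nabla f(w^*;z_j),w-w^*\rangle\quad(1\le j\le n),$$
$$h_0(w)=\max_{x\in\mathcal W}\langle g,w-x\rangle,\qquad H=h_0+\frac1n\sum_{j=1}^nh_j .$$

The function $H$ differs from $\ell(\cdot;S)$ by a constant. For $j\ge1$ we have $h_j\ge0$ on $\mathbb R^d$, and hence $\|\nabla h_j\|^2\le2Lh_j$. The affine function $h_0$ is nonnegative on $\mathcal W$. Optimality of $w^*$ gives $H(w^*)\le D\|\xi\|$.

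We use the standard inequality for a projected gradient step (Beck and Teboulle, 2009, Lemma 2.3):
$$2\alpha_s\big(H(w_{s+1})-H(y)\big)\le\|w_s-y\|^2-\|w_{s+1}-y\|^2\qquad(y\in\mathcal W).\tag{2}$$
Write $\delta_s=w_s-w_{s+1}$ and $I=\{s<t:\tau_s\ge1/L\}$. The indices $s<t$ outside $I$ have total step-size at most $2/L$. For $s\in I$ we have $\alpha_s\le\tau_s$.

**Lemma 4.** *The values $H(w_s)$ are nonincreasing, and*
$$\tau_sH(w_s)\le\frac{D^2}2+\tau_sD\|\xi\|,\qquad \sum_{s<t}\frac{\tau_s}{\alpha_s}\|\delta_s\|^2\le D^2,\qquad \sum_{s\in I}\alpha_sH(w_s)\le D^2+\tau_tD\|\xi\| .$$

**Proof.** Let $\Delta_s=H(w_s)-\min_{\mathcal W}H$. Taking $y=w_s$ in (2) gives $\|\delta_s\|^2\le2\alpha_s(\Delta_s-\Delta_{s+1})$, so $\Delta_s$ is nonincreasing. Taking $y$ to be a minimizer gives $\sum_s\alpha_s\Delta_{s+1}\le D^2/2$. Since $\min_{\mathcal W} H\le D\|\xi\|$, the first bound follows.

Summation by parts gives
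$$\sum_{s<t}\tau_s(\Delta_s-\Delta_{s+1})\le\sum_{s<t}\alpha_s\Delta_{s+1}\le D^2/2,$$
which proves the second bound. For the third, use $\alpha_s\Delta_s\le\alpha_s\Delta_{s+1}+\tau_s(\Delta_s-\Delta_{s+1})$ for $s\in I$. ∎

Next we divide each step among the data points. Let $\nu_s=w_s-\alpha_s\nabla H(w_s)-w_{s+1}$, so that $\langle\nu_s,y-w_{s+1}\rangle\le0$ for all $y\in\mathcal W$. Then
$$\delta_s=\sum_{j=0}^nv_{j,s},\qquad v_{0,s}=\alpha_sg+\nu_s,\qquad v_{j,s}=\frac{\alpha_s}{n}\nabla h_j(w_s)\quad(j\ge1).$$
With the convention $0/0=0$, define the *share* of index $j$ in step $s$ by
$$\lambda_{j,s}=\sup_{u\in\mathbb R^d}\frac{|\langle v_{j,s},u\rangle|}{\sum_{k=0}^n|\langle v_{k,s},u\rangle|}.$$
These are $\ell_1$ sensitivities, for which the following bound is well known.

**Lemma 5.** *For every $s$, $\sum_j\lambda_{j,s}\le d$.*

**Proof.** On the span of the $v_{j,s}$, the denominator defines a norm $\|u\|_*$. Take an Auerbach basis $(e_k)$ for it, so that $\|e_k\|_*=1$ and every coordinate of $u$ is at most $\|u\|_*$ in absolute value. Then $\lambda_{j,s}\le\sum_k|\langle v_{j,s},e_k\rangle|$. Summing over $j$ gives at most $d$. ∎

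Now consider a second run, with the same step-sizes, on a dataset that differs from $S$ only at index $i$. It may start anywhere in $\mathcal W$, and we mark its quantities with primes. Put
$$u_s=w_s'-w_s,\qquad a_s(y)=\langle\delta_s,\,y-w_{s+1}\rangle .$$
The next lemma shows that, apart from a linear term, point $i$ can separate the runs only in proportion to its share.

**Lemma 6.** *We have*
$$\tfrac12\|u_{s+1}\|^2-\tfrac12\|u_s\|^2\le\alpha_s\langle\xi-\xi',u_{s+1}\rangle+T_s+T_s',$$
*where*
$$T_s=\min\Big\{\frac{\alpha_sLD^2}{n},\ \ 2\lambda_{i,s}\big(|a_s(w_{s+1}')|+2\alpha_sH(w_s)\big)\Big\}$$
*and $T_s'$ is obtained by exchanging the two runs.*

**Proof.** Write $\alpha=\alpha_s$, $u=u_{s+1}$ and $e=u_{s+1}-u_s=\delta_s-\delta_s'$. Let $b_j=\langle v_{j,s},u\rangle$ and $b_j'=\langle v_{j,s}',-u\rangle$. Then
$$\tfrac12\|u_{s+1}\|^2-\tfrac12\|u_s\|^2=\sum_{j=0}^n(b_j+b_j')-\tfrac12\|e\|^2.\tag{3}$$
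Let $\eta_0=\alpha h_0(w_{s+1})$ and $\eta_j=\frac\alpha nh_j(w_s)$ for $j\ge1$. These are nonnegative, and their sum is at most $\eta:=2\alpha H(w_s)$.

We claim that for $j\notin\{0,i\}$,
$$M_j:=-b_j-b_j'+\tfrac1{2n}\|e\|^2\ \ge\ (-b_j-\eta_j)_++(-b_j'-\eta_j')_+ .\tag{4}$$
There are four cases, according to which positive parts are nonzero. If both are, (4) is immediate. If neither is, put $q=\nabla h_j(w_s')-\nabla h_j(w_s)$. Co-coercivity gives $\langle q,u_s\rangle\ge\|q\|^2/L$, so
$$\tfrac n\alpha M_j\ge\tfrac1L\|q\|^2+\langle q,e\rangle+\tfrac L2\|e\|^2\ge0.$$
For the remaining two cases, convexity and $\|\nabla h_j\|^2\le2Lh_j$ give
$$\tfrac n\alpha b_j=\langle\nabla h_j(w_s),u_s\rangle+\langle\nabla h_j(w_s),e\rangle\le\big(h_j(w_s')-h_j(w_s)\big)+\big(h_j(w_s)+\tfrac L2\|e\|^2\big).$$
This implies $M_j\ge-b_j'-\eta_j'$. By symmetry $M_j\ge-b_j-\eta_j$, and (4) is proved.

For $j=0$ we have
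$$b_0+b_0'=\alpha\langle\xi-\xi',u\rangle+\langle\nu_s,u\rangle+\langle\nu_s',-u\rangle .$$
The term $\langle\nu_s,u\rangle$ is nonpositive. It also equals $b_0-\alpha\big(h_0(w_{s+1}')-h_0(w_{s+1})\big)$, which is at most $b_0+\eta_0$. Hence $\langle\nu_s,u\rangle\le-(-b_0-\eta_0)_+$, and the same holds for the primed term.

Put $N=\sum_{j\ne i}(-b_j)_+$. We have shown that (3) is at most
$$\alpha\langle\xi-\xi',u\rangle+\big[b_i-(N-\eta)_+\big]+\big[b_i'-(N'-\eta')_+\big].$$
It remains to bound the first bracket by $T_s$. Since $\|\nabla h_i(w_s)\|\le LD$, we have $b_i\le\alpha LD^2/n$.

For the other bound we may assume $b_i>0$. Let $a=a_s(w_{s+1}')=\sum_jb_j$, so that $\sum_j|b_j|=a+2N$. If $\lambda_{i,s}\le\frac12$, then
$$b_i\le\lambda_{i,s}(a+2N)\le\lambda_{i,s}(|a|+2\eta)+(N-\eta)_+.$$
If $\lambda_{i,s}>\frac12$, then $b_i\le a+N\le|a|+\eta+(N-\eta)_+$. In both cases the bracket is at most $2\lambda_{i,s}(|a|+\eta)$. ∎

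Using $|a_s|\le D\|\delta_s\|$ at this point would give a bound proportional to the length of the trajectory. Our time-uniform estimate of that length is exponential in $d$. To do better, we compare each step with the steps before it. For $s\in I$, let
$$\omega_s=\sup_{y\in\mathcal W}\frac{|a_s(y)|}{D^2+\sum_{r\in I,\,r\le s}|a_r(y)|}.$$

**Lemma 7.** *We have $d\sum_{s\in I}\omega_s\lesssim\kappa_t$.*

The proof is in Section 3. Now define
$$\Omega_i=\sum_{s\in I}\lambda_{i,s}\omega_s,\qquad\Theta_i=\sum_{s\in I}\lambda_{i,s}\alpha_sH(w_s),\qquad\mathcal E=D^2+\tau_tD(\|\xi\|+\|\xi'\|).$$
The first two depend only on the unprimed run. Lemmas 4, 5 and 7 give
$$\sum_i\Omega_i\lesssim\kappa_t,\qquad\sum_i\Theta_i\le d\,(D^2+\tau_tD\|\xi\|).\tag{5}$$

The denominator in $\omega_s$ can be very large at a general $y$. It is small at the iterates of the second run, because they fit the common data well.

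**Lemma 8.** *If $\Omega_i\le1/16$, then $|a_s(w_{s+1}')|\le27\,\omega_s\mathcal E$ for all $s\in I$.*

**Proof.** Let $y=w_{s+1}'$. All sums over $r$ below range over $r\in I$ with $r\le s$. It suffices to show that $A:=D^2+\sum_r|a_r(y)|$ is at most $27\mathcal E$.

Let $H^{-i}=H-h_i/n$. Since $h_0(y)\le h_0'(y)+D\|\xi-\xi'\|$, we have $H^{-i}(y)\le H'(y)+D\|\xi-\xi'\|$. Lemma 4 for the second run then gives $\tau_{s+1}H^{-i}(y)\le2\mathcal E$.

Put $c_{j,r}=\langle v_{j,r},y-w_{r+1}\rangle$, so that $a_r(y)=\sum_jc_{j,r}$. We have $c_{0,r}\le\alpha_rh_0(y)$. For $j\ge1$, convexity and smoothness give
$$c_{j,r}\le\frac{\alpha_r}n\Big(h_j(y)-h_j(w_{r+1})+\frac L2\|\delta_r\|^2\Big)\le\frac{\alpha_r}nh_j(y)+\frac{\|\delta_r\|^2}{2n}.$$
Thus, using Lemma 4 again, the quantities $p_r=\sum_{j\ne i}(c_{j,r})_+$ satisfy
$$\sum_rp_r\le\tau_{s+1}H^{-i}(y)+\frac12\sum_r\|\delta_r\|^2\le3\mathcal E.$$

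We claim that
$$a_r(y)_+\le2p_r+4\lambda_{i,r}|a_r(y)|.\tag{6}$$
This is clear unless $a_r(y)>0$ and $\lambda_{i,r}<\frac14$. In that case $\sum_j|c_{j,r}|\le2\sum_j(c_{j,r})_+$, so $(c_{i,r})_+\le\frac12\big(p_r+(c_{i,r})_+\big)$. Hence $(c_{i,r})_+\le p_r$, and (6) follows.

Finally, $2a_r(y)=\|\delta_r\|^2+\|y-w_{r+1}\|^2-\|y-w_r\|^2$, so $\sum_ra_r(y)\ge-D^2/2$. Combining this with (6) and $|a_r(y)|\le\omega_rA$, we get
$$A\le\tfrac32D^2+2\sum_ra_r(y)_+\le\tfrac32D^2+12\mathcal E+8\Omega_iA\le\tfrac{27}2\mathcal E+\tfrac12A .\qquad∎$$

**Proof of Theorem 2.** Let $\mathcal G_i$ be the event that $\Omega_i\le1/16$ and $\Omega_i'\le1/16$. Let $Z_{i,k}=\sum_{s<k}\alpha_s\langle\xi-\xi',u_{s+1}\rangle$. For every $k\le t$,
$$\|u_k\|^2\le\|u_0\|^2+2\cdot1_{\mathcal G_i}Z_{i,k}+C\Big(\frac{D^2}n+(\Omega_i+\Omega_i')\mathcal E+\Theta_i+\Theta_i'\Big).\tag{7}$$
On $\mathcal G_i$ this follows by summing Lemma 6. We use the first bound in $T_s$ for $s\notin I$, and the second together with Lemma 8 for $s\in I$. Off $\mathcal G_i$ it follows from $\|u_k\|^2\le D^2\le16(\Omega_i+\Omega_i')\mathcal E$.

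*(a)* Here $u_0=0$, $\xi=\xi'=0$ and $\mathcal E=D^2$. The zero loss has share zero, so $\Omega_i'=\Theta_i'=0$. Maximize (7) over $k$, sum over $i$, and apply (5) with $\kappa_t\ge d$.

*(b)* The pair $(S,S^{(i)})$ is exchangeable, so the primed terms in (7) have the same expectations as the unprimed ones. Let $\zeta_j=\nabla f(w^*;z_j)-\nabla F(w^*)$, and define $\zeta_j'$ in the same way from $z_j'$. Then $\xi-\xi'=(\zeta_i-\zeta_i')/n$, and
$$\mathcal E\le D^2+\tau_tD\Big(2\|\xi\|+\frac1n\max_j\|\zeta_j-\zeta_j'\|\Big).$$
The right side does not depend on $i$. Its expectation is $\lesssim D^2+\tau_tD\sigma_*/\sqrt n$, because $E\|\xi\|\le\sigma_*/\sqrt n$ and $E\max_j\|\zeta_j-\zeta_j'\|\le\sigma_*\sqrt{2n}$. By (5), the last term of (7), averaged over $i$, has expectation of the claimed order.

For the linear term, note that $w_s'$ is independent of $z_i$ and $w_s$ is independent of $z_i'$. Hence $E\langle\zeta_i-\zeta_i',u_s\rangle=-2E\langle\zeta_i,w_s\rangle$, and
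$$\frac1n\sum_iEZ_{i,t}=-\frac2n\sum_{s<t}\alpha_sE\langle\xi,w_{s+1}\rangle\le\frac{2\sigma_*R\tau_t}{n^{3/2}}.$$

It remains to account for the indicator. By (5) and Markov's inequality, $\frac1n\sum_iP(\mathcal G_i^c)\lesssim\kappa_t/n$. Also $|Z_{i,t}|\le\tau_tD\|\zeta_i-\zeta_i'\|/n$. Cauchy–Schwarz gives
$$\frac1n\sum_iE\big[1_{\mathcal G_i^c}|Z_{i,t}|\big]\lesssim\frac{\sigma_*D\tau_t}{n}\sqrt{\frac{\kappa_t}n},$$
which is again within the claimed bound. ∎

## 3 Comparing a Step with Its Past

We now prove Lemma 7. The sum of the $\omega_s$ is only logarithmic in the length of the trajectory, and that length is at most exponential in $d$. Both facts follow from existing methods. We claim no novelty for them and include short proofs of the forms we need.

### 3.1 Online Lewis Weights

**Lemma 9.** *Let $A_1,\dots,A_k\in\mathbb R^m$ and $\rho>0$. There are $\theta_s\ge0$ such that, for all $x$ and $s$,*
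$$|\langle A_s,x\rangle|\le\theta_s\Big(\rho\|x\|+\sum_{r\le s}|\langle A_r,x\rangle|\Big),\qquad\text{and}\qquad\sum_s\theta_s\le2m\log\Big(1+\frac1\rho\sum_s\|A_s\|\Big).$$

**Proof.** We may discard zero vectors. Set $Q_0=\rho^2\,\mathrm{Id}$. Given $Q_{s-1}$, let $q=A_s^TQ_{s-1}^{-1}A_s$, let $\theta_s\in(0,1)$ solve $\theta^2+q\theta=q$, and put $Q_s=Q_{s-1}+A_sA_s^T/\theta_s$. The rank-one update formulas give
$$A_s^TQ_s^{-1}A_s=\theta_s^2,\qquad\det Q_{s-1}=(1-\theta_s)\det Q_s .$$

Write $\|x\|_s^2=x^TQ_sx$. Then $|\langle A_s,x\rangle|\le\theta_s\|x\|_s$, and therefore $\|x\|_s^2-\|x\|_{s-1}^2\le|\langle A_s,x\rangle|\,\|x\|_s$. Dividing by $\|x\|_s+\|x\|_{s-1}$ and summing, we obtain
$$\|x\|_s\le\rho\|x\|+\sum_{r\le s}|\langle A_r,x\rangle| .$$
This proves the first claim. It also bounds every eigenvalue of $Q_k$ by $(\rho+\sum_s\|A_s\|)^2$. The second claim now follows from $\sum_s\theta_s\le\log(\det Q_k/\det Q_0)$. ∎

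### 3.2 Application to the Trajectory

**Lemma 10.** *The normalized length $\Lambda=D^{-1}\sum_{s\in I}\|\delta_s\|$ satisfies*
$$\Lambda\le\min\big\{\sqrt{2\log(1+L\tau_t)},\ 4\cdot8^d\big\}.$$

**Proof.** Lemma 4 and Cauchy–Schwarz give $\Lambda^2\le\sum_{s\in I}\alpha_s/\tau_s$. For $s\in I$ we have $\alpha_s/\tau_s\le2\log(\tau_{s+1}/\tau_s)$, which proves the first bound.

For the second we use the mean-width argument of Manselli and Pucci (1991). Taking $y=w_m$ in (2) shows that $\|w_s-w_m\|$ is nonincreasing in $s\le m$. Expanding squares,
$$\langle w_j-w_s,w_m-w_s\rangle\ge\tfrac12\|w_j-w_s\|^2\qquad(s<j\le m).\tag{8}$$

Fix $s<t$ with $\delta_s\ne0$. By (8), the cone $\mathcal K$ generated by $\{w_j-w_s:s<j\le t\}$ lies in its dual cone $\mathcal K^*$. Let $B$ be the unit ball and $U=\mathcal K^*\cap B$. Moreau's decomposition writes each vector as an orthogonal sum of elements of $\mathcal K$ and $-\mathcal K^*$, so $B\subset U-U$. The inequality $\mathrm{vol}(U-U)\le\binom{2d}{d}\mathrm{vol}(U)$ of Rogers and Shephard (1957) then gives $\mathrm{vol}(U)\ge4^{-d}\mathrm{vol}(B)$.

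For $\theta\in2B$, the sequence $\mu_s(\theta)=\min_{s\le j\le t}\langle\theta,w_j\rangle$ is nondecreasing and increases by at most $2D$ in total. If $\theta\in U-\delta_s/\|\delta_s\|$, then (8) with $j=s+1$ gives $\mu_{s+1}(\theta)\ge\mu_s(\theta)+\|\delta_s\|/2$. These $\theta$ fill a fraction at least $8^{-d}$ of $2B$. Averaging over $\theta$ yields $8^{-d}\sum_s\|\delta_s\|/2\le2D$. ∎

**Proof of Lemma 7.** For $y\in\mathcal W$ we can write $a_s(y)=\langle A_s,x\rangle$ in $\mathbb R^{d+1}$, where
$$x=\tfrac1{\sqrt2}(y-w^*,\,D),\qquad A_s=\sqrt2\,\big(\delta_s,\ \langle\delta_s,w^*-w_{s+1}\rangle/D\big).$$
Here $\|x\|\le D$ and $\|A_s\|\le2\|\delta_s\|$. Lemma 9 with $\rho=D$ gives $\sum_{s\in I}\omega_s\le2(d+1)\log(1+2\Lambda)$. Directly from the definition, $\omega_s\le\|\delta_s\|/D$, so also $\sum_{s\in I}\omega_s\le\Lambda$. Substituting Lemma 10 gives the three terms of $\kappa_t$. ∎

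## 4 Stochastic Gradients

We use repeatedly that a gradient step of size at most $1/L$ on a convex $L$-smooth function is nonexpansive. In this section $w_s$ and $w_s'$ are the PSGD iterates on $S$ and $S^{(i)}$, and $u_s=w_s'-w_s$.

**Proof of Theorem 3(a).** We use the classical argument up to time $r$, and afterwards compare each run with PGD.

Since $\sigma_*=0$, almost surely $\nabla f(\cdot;z_j)=\nabla h_j+g$ with $g=\nabla F(w^*)$. Also $w^*=P_{\mathcal W}(w^*-\alpha_sg)$. Let $V_s=\frac1n\sum_{j\ge1}\|\nabla h_j(w_s)\|^2$. Jensen's inequality and co-coercivity give
$$E\|w_{s+1}-w^*\|^2\le\frac1n\sum_{j\ge1}E\|w_s-w^*-\alpha_s\nabla h_j(w_s)\|^2\le E\|w_s-w^*\|^2-\frac{\alpha_s}LEV_s .$$
Hence $\sum_s\alpha_sEV_s\le LD^2$.

Let $\beta_s=1\{i\in\mathcal B_s\}/|\mathcal B_s|$, which has mean $1/n$ and variance at most $1/n$. By nonexpansiveness,
$$\|u_k\|\le\sum_{s<k}\alpha_s\beta_s\big(\|\nabla h_i(w_s)\|+\|\nabla h_i'(w_s')\|\big).$$
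Split $\beta_s$ into $1/n$ and $\beta_s-1/n$. Apply Cauchy–Schwarz to the first resulting sum and orthogonality of martingale increments to the second. For $k\le r$ this gives
$$\epsilon_{\rm stab}(k,n)\lesssim\frac{\tau_r}{n^2}\sum_s\alpha_sEV_s+\frac1n\sum_s\alpha_s^2EV_s\le D^2\Big(\frac{L\tau_r}{n^2}+\frac1n\Big).\tag{9}$$

For $t>r$, let $x_s$ and $x_s'$ be the PGD runs on $S$ and $S^{(i)}$ started at time $r$ from $w_r$ and $w_r'$. The batch gradient is unbiased, with conditional variance at most $V_s$. Therefore $E\|w_{s+1}-x_{s+1}\|^2\le E\|w_s-x_s\|^2+\alpha_s^2EV_s$, and
$$E\|w_t-x_t\|^2\le LD^2\sup_{s\ge r}\alpha_s.\tag{10}$$
The same holds for the primed runs.

Finally, apply (7) to $x$ and $x'$, with $\xi=\xi'=0$. The run $x$ does not depend on $i$, and the pair is exchangeable. So (5) gives
$$\frac1n\sum_iE\|x_t-x_t'\|^2\le\epsilon_{\rm stab}(r,n)+\frac{Cd^3D^2}n.$$
Combining this with (9) and (10) proves the claim. ∎

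**Proof of Theorem 3(b).** Here we reverse the usual implication and derive stability from generalization. Let $G_s=E[F(w_s)-\ell(w_s;S)]$ and $q=\nabla f(w_s';z_i')-\nabla f(w_s;z_i)$.

Before projection, the difference of the two updates is an average over the batch. Index $i$ contributes $u_s-\alpha_sq$, and every other index contributes a vector of norm at most $\|u_s\|$. By Jensen's inequality,
$$E\|u_{s+1}\|^2\le E\|u_s\|^2+\frac1nE\big[-2\alpha_s\langle q,u_s\rangle+\alpha_s^2\|q\|^2\big].$$
Convexity gives
$$-\langle q,u_s\rangle\le f(w_s;z_i')-f(w_s;z_i)+f(w_s';z_i)-f(w_s';z_i').$$
Averaged over $i$, the right side has expectation $2G_s$. Also $E\|q\|^2\lesssim\sigma_*^2+L^2R^2$. Thus
$$\epsilon_{\rm stab}(t,n)\le\frac4n\sum_{s<t}\alpha_sG_s+\frac{C(\sigma_*^2+L^2R^2)}n\sum_{s<t}\alpha_s^2.$$

The gradient concentration lemma of Hendrickx and Olshevsky (2024) states that, under Assumption 1, two independent samples $S,\tilde S$ of size $n$ satisfy
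$$E\sup_{w\in\mathcal W}\|\nabla\ell(w;S)-\nabla\ell(w;\tilde S)\|\lesssim\frac{\sigma_*+LR\sqrt d}{\sqrt n}.$$
Now $G_s=E[\ell(w_s;\tilde S)-\ell(w_s;S)]$, and the same difference at $w^*$ has mean zero. So $G_s$ is at most $D$ times the left side above, which completes the proof. ∎

## 5 Inevitability of Time and Dimension Dependence

### 5.1 Without Interpolation, Stability Ends

**Proposition 11.** *There are absolute constants $n_0$ and $C$ with the following property. Let $n\ge n_0$, $d\ge2$, $0<\sigma_*\le LR$, $\mathcal W=B[0,R]$ and $w_0=0$.*

*(a) Whenever $\tau_t\ge Rn/\sigma_*$, there is a problem satisfying Assumption 1 on which PGD has*
$$\epsilon_{\rm stab}(t,n)\gtrsim\min\Big\{R^2,\ \frac{\sigma_*R\tau_t}{n^{3/2}}\Big\}.$$

*(b) There is such a problem on which PSGD with $\alpha_s=1/(L\sqrt{s+1})$ and any batch size has $\epsilon_{\rm stab}(t,n)\gtrsim R^2$ for all $t\ge C(LR/\sigma_*)^2n^3$.*

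For fixed $d$, part (a) matches the minimum of Theorem 2(b) and the trivial bound $4R^2$. Part (b) shows that the $n^3$ horizon from Theorem 3(b) is sharp.

**Proof.** We use only two coordinates. The first coordinate of the empirical minimizer will record a count, and the second will record the parity of that count. Write $\sigma=\sigma_*$ and $\mu=8\sigma/(R\sqrt n)$. For a parameter $\gamma\in[\sigma/(Rn^{3/2}),\mu]$, set
$$k_1=\frac{\pi n}{2\sigma},\qquad k_2=k_1\sqrt{\frac\mu\gamma},\qquad c=\frac1{2\mu k_1^2},$$
$$\Psi(p,q)=\frac{p^2}{2\mu}+\frac{q^2}{2\gamma}+c\cos\big(k_1(p+\sigma)\big)\sin(k_2q).$$

The Hessian of $\cos x\sin y$ has norm at most $1$. Hence $\nabla^2\Psi$ lies between $\frac12$ and $\frac32$ times $\mathrm{diag}(1/\mu,1/\gamma)$. The convex conjugate $\Phi$ of $\Psi$ is therefore $\frac23\gamma$-strongly convex and $2\mu$-smooth, and $2\mu\le L$ for $n\ge256$. The number $\rho=ck_2$ satisfies
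$$\rho^2=\frac{\sigma R}{8\pi^2n^{3/2}\gamma},\qquad\frac R{8\pi\sqrt n}=ck_1\le\rho\le\frac R8.$$

Let $z$ be uniform on $\{\pm1\}$ and let $f((x,y);z)=\Phi(x,y)-\sigma zx$. Assumption 1 holds. If the sample has mean $\bar z$ and $K$ entries equal to $+1$, the unconstrained empirical minimizer is
$$\bar w(S)=\nabla\Psi(\sigma\bar z,0)=\big(\bar x,\ (-1)^K\rho\big),\qquad\bar x=R\sqrt n\,\bar z/8.$$
Call $S$ typical if $|\bar x|\le R/2$, in which case $\bar w(S)\in\mathcal W$. By Chebyshev's inequality this has probability at least $15/16$. So with probability at least $3/8$, both $S$ and $S^{(i)}$ are typical and $z_i\ne z_i'$. On that event,
$$\|\bar w(S)-\bar w(S^{(i)})\|\ge2\rho.\tag{11}$$
It remains to show that $w_t$ is close to $\bar w$ for typical $S$.

*(a)* Take $\gamma=\max\{10/\tau_t,\ \sigma/(Rn^{3/2})\}$, which is at most $\mu$ for large $n$. Then $\rho^2$ has the claimed order.

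If $(p,q)=\nabla\Phi(x,y)$, then $(x,y)=\nabla\Psi(p,q)$, so $|p/\mu-x|\le\rho$ and $|q/\gamma-y|\le\rho$. An unprojected step therefore replaces $x-\bar x$ by $(1-\alpha_s\mu)(x-\bar x)$, up to an error $\alpha_s\mu\rho$. It replaces $y$ by $(1-\alpha_s\gamma)y$, up to an error $\alpha_s\gamma\rho$. With $\Pi_s=\prod_{r<s}(1-\alpha_r\mu)$, induction gives
$$|x_s-(1-\Pi_s)\bar x|\le\rho,\qquad|y_s|\le\rho.$$
In particular, the projection is never active.

Let $r$ be the first index with $\tau_r\ge\tau_t/3$. Then $\mu\tau_r\ge8\sqrt n/3$, so $\Pi_rR\le\rho$ for large $n$, and $\|w_r-\bar w\|\le3\rho$. Since $\tau_t\ge n/L$, we also have $\tau_t-\tau_r\ge\tau_t/3$. Strong convexity now gives
$$\|w_t-\bar w\|\le3\rho\,e^{-2\gamma\tau_t/9}\le\rho/2.$$
With (11), this shows $\epsilon_{\rm stab}(t,n)\ge\frac38\rho^2$.

*(b)* Take $\gamma=\sigma/(Rn^{3/2})$, so that $\rho^2=R^2/(8\pi^2)$. Conditionally on a typical $S$,
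$$E\|w_{s+1}-\bar w\|^2\le\big(1-\tfrac23\gamma\alpha_s\big)E\|w_s-\bar w\|^2+\alpha_s^2\sigma^2 .$$
Iterate this from $r=\lfloor t/2\rfloor$ and use $\gamma\sqrt t/L\ge\sqrt C$:
$$E\|w_t-\bar w\|^2\le4R^2e^{-\frac23\gamma(\tau_t-\tau_r)}+\frac{3\alpha_r\sigma^2}{2\gamma}\le4R^2e^{-\sqrt C/3}+\frac{3R^2}{\sqrt C}.$$
For large $C$ this is at most $\rho^2/4$. The claim follows from (11) and the triangle inequality in $L^2$. ∎

### 5.2 With Interpolation, Dimension Matters

**Proposition 12.** *Let $d\ge4$, $\mathcal W=B[0,R]$ and $\tau_t\to\infty$. In each part below there are a starting point and convex $L$-smooth losses, all minimized at the origin, for which PGD satisfies the stated bound.*

*(a) For some distribution, $\sup_t\epsilon_{\rm stab}(t,n)\gtrsim R^2\min\{1,d/n\}$.*

*(b) For some dataset, $\sum_i\sup_t\|w_t(S)-w_t(S^{-i})\|^2\gtrsim R^2\min\{n,d^2\}$.*

For $n\ge d^2$ and large $t$, Theorem 2(a) is thus sharp up to a factor $\min\{d,\log\log(16+L\tau_t)\}$. Order $d^2$ points can each have a large effect on a trajectory, whereas at most $d$ constraints can affect the solution of a convex program.

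Both examples are sums of one-sided quadratics. Their weights are widely separated, so that PGD treats the terms one at a time.

**Lemma 13.** *Given $N$, $K\ge1$ and $\varepsilon>0$, there are positive weights $\eta_1,\dots,\eta_N$ with sum at most $L/K$ and times $0=t_0<\dots<t_N$ with the following property. Let $\psi_1,\dots,\psi_N$ be any convex $K$-smooth functions with $\nabla\psi_j(0)=0$, and run PGD on $\sum_j\eta_j\psi_j$. Suppose that on a segment $[x,x']\subset\mathcal W$, possibly a single point, we have $\nabla\psi_k=0$ for all $k<j$ and $\nabla\psi_j(w)=c(w-x')$ for some $c\in[1/n,1]$. Then*
$$\|w_{t_j}-x'\|\le\|w_{t_{j-1}}-x\|+\varepsilon.$$

**Proof.** Choose the parameters recursively. Take $\eta_j\le2^{-j}L/K$ with $2KR\tau_{t_{j-1}}\eta_j\le2^{-j}\varepsilon$. Then take $t_j$ with $2R\exp\big(-\eta_j(\tau_{t_j}-\tau_{t_{j-1}})/n\big)\le\varepsilon/2$.

The sequence defined by $y_{t_{j-1}}=x$ and $y_{s+1}=y_s-\alpha_s\eta_jc(y_s-x')$ stays on the segment, and $\|y_{t_j}-x'\|\le\varepsilon/2$. A PGD step from $y_s$ lands within $\alpha_sKR\sum_{k>j}\eta_k$ of $y_{s+1}$. These errors sum to at most $\varepsilon/2$ over $s<t_j$. Nonexpansiveness finishes the proof. ∎

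We move the iterate by many small projections, a familiar device in the study of alternating projections (e.g., Hundal, 2004). Let $\vartheta_l=l\pi/(2J)$. A *turn* from coordinate $p$ to coordinate $q$ is the ordered list of functions
$$\tfrac12\langle a_l,x\rangle_+^2,\qquad a_l=\sin\vartheta_l\,e_p-\cos\vartheta_l\,e_q,\qquad l=1,\dots,J.$$
It has two properties.

1. For $\rho>0$, the points $x_l=\rho\cos^l(\vartheta_1)(\cos\vartheta_l\,e_p+\sin\vartheta_l\,e_q)$ lead from $\rho e_p$ to $\rho\cos^J(\vartheta_1)e_q$. On $[x_{l-1},x_l]$, the $l$-th function has gradient $x-x_l$ and the earlier ones vanish.
2. All its functions vanish at every nonnegative vector whose $p$-th coordinate is zero.

Each example makes $m$ turns. We fix $J\ge2$ with $\cos^{Jm}(\vartheta_1)\ge\frac12$, and we apply Lemma 13 with $N\varepsilon=R/100$.

**Proof of Proposition 12.** *(a)* Let $m=\min\{n,\lfloor d/2\rfloor-1\}$. Label $2m+2$ coordinates by $(k,b)$, with $0\le k\le m$ and $b\in\{0,1\}$. Stage $k=1,\dots,m$ consists of the two *crossing* turns $(k-1,b)\to(k,1-b)$, followed by the two *straight* turns $(k-1,b)\to(k,b)$. List all their functions in this order and give them the weights $\eta_j$.

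Let $z$ be uniform on $\{1,\dots,2n\}$. The loss $f(\cdot;z)$ is the weighted sum of all straight turns, plus the crossing turns of stage $z$ if $z\le m$. Start at $Re_{(0,0)}$.

By the two properties and Lemma 13, the iterate crosses in stage $k$ if $k$ occurs in $S$, and goes straight otherwise. So $w_{t_N}$ is within $R/100$ of $\rho e_{(m,b)}$, where $\rho\ge R/2$ and $b$ is the parity of the number of distinct values at most $m$ in $S$.

Given the other $n-1$ points, let $P$ be the probability that a fresh draw is a value at most $m$ that does not occur among them. Then $P\le\frac12$ and $EP=\frac m{2n}(1-\frac1{2n})^{n-1}\ge\frac m{4n}$. Replacing $z_i$ changes the parity with probability $2E[P(1-P)]\ge m/(4n)$, which proves (a).

*(b)* Let $m=\min\{\lfloor\sqrt n\rfloor,\lfloor(d-1)/2\rfloor\}$ and write $w=(x,v)\in\mathbb R^{m+1}\times\mathbb R^m$. Stage $k=1,\dots,m$ is the turn from coordinate $k-1$ to coordinate $k$ of $x$. Number the normals $a_j$ consecutively, and let $J_k$ index those of stage $k$.

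We first choose a vector $q$ with $\|q\|\le R/100$ and $\langle a_j,q\rangle\le-\beta$ for all $j$, for some $\beta>0$. A small positive multiple of $-\sum_k\theta^ke_k$, with $0<\theta<\sin\vartheta_1$, works. Next choose an increasing sequence $M_k\ge100m$ with $mRM_{k-1}/M_k\le\beta$.

Let $c_p=e_p-\frac1m\mathbf 1\in\mathbb R^m$. The dataset consists of the $m^2$ losses
$$f_{k,p}(x,v)=\sum_{j\in J_k}\frac{\eta_j}2\big(\langle a_j,x\rangle+M_k\langle c_p,v\rangle\big)_+^2,\qquad1\le k,p\le m,$$
padded with zero losses. The weights come from Lemma 13 with $K=1+M_m^2$. Start at $(\frac R2e_0,0)$.

Since $\sum_pc_p=0$, the gradients in $v$ cancel on the subspace $v=0$. The full run therefore performs every turn. It ends stage $k$ within $R/100$ of $(\rho_ke_k,0)$, where $\rho_k\in[R/4,R/2]$.

Now delete $f_{k,p}$. This run still ends stage $k-1$ within $R/100$ of $(\rho_{k-1}e_{k-1},0)$. Consider the point
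$$y=\Big(\rho_{k-1}e_{k-1}+q,\ \frac{mR}{M_k}e_p\Big),$$
which lies within $R/50$ of $(\rho_{k-1}e_{k-1},0)$. Every term of an earlier stage vanishes at $y$, by the choice of $q$ and $M_k$. Every remaining term of stage $k$ also vanishes there, because $M_k\langle c_{p'},v\rangle=-R$ for $p'\ne p$.

Applying Lemma 13 to the one-point segment $\{y\}$, we see that this run ends stage $k$ within $R/20$ of $(\rho_{k-1}e_{k-1},0)$. It is then at distance at least $R/4$ from the full run. This holds for each of the $m^2$ losses, which proves (b). ∎

## 6 Conclusion

In fixed dimension $d\ge2$, smooth convex SGD with step-size $1/\sqrt t$ is guaranteed to be stable without early stopping exactly when the gradients at the optimum are noiseless. In that case $\epsilon_{\rm stab}=O(d^3/n)$ at all times. Otherwise stability lasts for order $n^3$ iterations in the worst case. After that, one data point can move the parameters by a constant even though the model still generalizes.

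Two questions remain open. The optimal power of $d$ lies between $2$ and $3$ for worst-case datasets, and between $1$ and $3$ for i.i.d. samples. Also, our time-uniform bound allows constant step-sizes for full gradients but requires vanishing ones for stochastic gradients, and we do not know whether that restriction is necessary.
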